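# When Does Learning Beat Momentum? A Sharp Threshold for Weak Fourier Signals in Persistent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Return forecasts trained on persistent predictors often behave like momentum rules. I study how much data it takes to do better. The model has $K\to\infty$ independent Gaussian AR(1) predictors with root $1-\Theta(1/K)$ and independent Gaussian return noise. Expected returns combine a fixed number of Random Fourier Features with unknown frequencies, at signal-to-noise ratio $K^{-\alpha}$. I find an explicit critical window, proportional to $K$ divided by the $R^2$ of momentum. Above it, an eigenvector method detects that the predictors matter and beats momentum out of sample. Below it, no polynomial in the predictors of degree up to a small multiple of $K$ strongly separates them from irrelevant ones. If the predictors carry enough equally persistent measurement error, the same threshold binds for every method, and momentum is asymptotically the best forecast below it. With exact predictors, exhaustive search detects the signal in a window shorter by a factor of order $K^{\alpha}/\log K$.

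## 1 Introduction

Kelly, Malamud and Zhou (2024) report that regressions on thousands of Random Fourier Features (RFF) time the market. Nagel (2025) argues that, because the predictors are persistent, these regressions essentially average recent returns. Fallahgoul (2025) asks whether *any* estimator could do more. His minimax bound suggests a critical window $T_{\rm crit}\asymp\log P/\mathrm{SNR}$ for a dictionary of $P$ features, and he attributes success in shorter windows to simple mechanisms.

That bound does not decide the question. It permits an estimator to capture most of the signal, it makes no use of persistence, and it has no momentum benchmark. It also ignores computation, although a dictionary fine enough to contain an unknown frequency is exponentially large. The question remains: *at what window length does learning from the predictors begin to improve on extrapolating past returns?*

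I study this question in an isotropic, local-to-unity version of his environment. The signal has a fixed number of active features, as in the one-feature instances behind his polynomial bound. The answer is the window

$$T_*=\frac{K}{c\,R^2_{\rm mom}},$$

where $R^2_{\rm mom}$ is the $R^2$ of momentum and $c$ is explicit. For one slowly moving feature and exact predictors, $c\approx2$. The threshold is then reached when the $t$-statistic of plain momentum reaches $\sqrt{K/2}$.

First, I establish a barrier below $T_*$. No polynomial of degree up to a small multiple of $K$ in the predictors strongly separates them from placebo predictors, however its coefficients depend on returns. With enough persistent measurement error, the barrier holds for all methods, and no forecast improves on momentum to first order.

Second, I show that the constant is exact. Above $T_*$, the leading eigenvector of a $K\times K$ matrix detects the signal, correlates with the true frequencies and yields a forecast that beats momentum. With exact predictors, a polynomial-time refinement learns the whole regression function once $T/T_*\to\infty$ and $T\ge K^2\log^5K$.

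Third, I quantify the gap to exhaustive search. With exact predictors, search detects the signal from order $K\log K/\mathrm{SNR}$ observations, in line with $T_{\rm crit}$. The window $T_*$ has order $K/\mathrm{SNR}^2$.

### 1.1 Literature Review

Buncic (2025) and Guo et al. (2026) question the empirical virtue of complexity. Chen, Kelly and Malamud (2025) bound the gap between true and attainable predictability for estimators that are linear in returns, and for all estimators when ridge regression is Bayes-optimal. The procedures that succeed here are nonlinear in returns.

For independent observations, Mondelli and Montanari (2019) obtain sharp spectral thresholds for recovering a hidden direction, and Damian et al. (2024) characterize the computational cost of single-index models. Defilippis et al. (2026) find large computational gaps at high noise. Song, Zadik and Bruna (2021) show that learning a single noisy high-frequency cosine from independent Gaussian data is hard under lattice assumptions.

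That temporal dependence can help learning is known for Boolean random walks (Bshouty et al., 2005; Cornacchia, Mikulincer and Mossel, 2026). Those papers also exploit second moments of nearby responses. I am not aware of an earlier threshold with matching constants for weak nonlinear signals on a persistent path.

The lower bounds use the low-degree method (Kunisky, Wein and Bandeira, 2019) and the second-moment approach of Banks et al. (2018). The new difficulty is that momentum is itself highly significant near $T_*$. It must remain in the null hypothesis, so the likelihood does not factor over dates. I handle this with a conditional cumulant recursion of the kind used by Lacoin, Rhodes and Vargas (2023), with bounds that stay uniform as the predictors approach a unit root. The refinement step is in the spirit of hierarchical frequency searches (Brady and Creighton, 2000).

Section 2 explains the mechanism and Section 3 states the assumptions. Sections 4 and 5 give the lower and upper bounds. Section 6 calibrates the threshold and Section 7 concludes. Proofs are in Appendices A and B.

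## 2 Random Fourier Features and Momentum

A Random Fourier Feature is $z(x)=\sqrt2\cos(\omega^\top x+b)$, with $\omega\sim N(0,\gamma^2I_K)$ and $b$ uniform on $[0,2\pi]$ (Rahimi and Recht, 2007). Since $\|\omega\|^2\approx\gamma^2K$, two independent features are almost uncorrelated under standard Gaussian predictors. A wrong guess of the frequency therefore says almost nothing about the right one.

### 2.1 An Illustrative Example

Suppose the expected return is $Bz(x_t)$, and let $\Delta=x_{t+h}-x_t$. Up to an exponentially small term,

$$E[r_{t+1}r_{t+h+1}\mid\Delta]=B^2\cos(\omega^\top\Delta).$$

Averaging over $\Delta$ gives a positive autocovariance, which is momentum. The identity also shows that momentum is weaker when the predictors have moved along $\omega$. One can thus look for $\omega$ by asking which movements interrupt momentum. This effect has size $B^2$, which explains the squared signal-to-noise ratio in $T_*$.

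## 3 Theoretical Setup and Core Assumptions

Limits are taken as $K\to\infty$. The constants $\gamma,\kappa,\alpha>0$, $a\in(0,1]$, the integer $p\ge1$, and weights $w_1\ge\dots\ge w_p>0$ with $\sum w_i^2=1$ are fixed.

**Assumption 3.1 (Persistent Predictors).** The process $x_t=\rho x_{t-1}+\sqrt{1-\rho^2}\,u_t$ is stationary, with i.i.d. $u_t\sim N(0,I_K)$ and $\rho=1-\kappa/(\gamma^2K)$.

Under this scaling a feature has limiting autocorrelation $e^{-\kappa h}$ at lag $h$.

**Assumption 3.2 (Weak Fourier Signal).** Returns are $r_{t+1}=f^*(x_t)+\sigma\varepsilon_t$, where $f^*=B\sum_{i\le p}w_iz_i$ and $s:=B^2/\sigma^2=K^{-\alpha}$. The $z_i$ are independent RFF with parameters $(\omega_i,b_i)$, and the $\varepsilon_t$ are i.i.d. $N(0,1)$. Features, noise and predictors are mutually independent.

**Assumption 3.3 (Observation).** The investor sees returns and $\tilde x_t=\sqrt a\,x_t+\sqrt{1-a}\,x'_t$, where $x'$ is an independent copy of the predictor process. She knows all parameters except the frequencies and phases.

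Exact predictors correspond to $a=1$. Put $y_t=r_{t+1}/\sigma$. The training data are $\tilde X=(\tilde x_t)_{t=1}^T$ and $y=(y_t)_{t=1}^T$, with joint law $\mathbb P$. The *placebo law* $\mathbb P_0$ is the product of their marginals. It keeps all time-series properties of returns and makes the predictors irrelevant.

A forecast $\hat y$ of $y_{T+1}$ may use the training data and $\tilde x_{T+1}$. Its performance is

$$R^2(\hat y)=E\,y_{T+1}^2-E(y_{T+1}-\hat y)^2,$$

which is the usual out-of-sample $R^2$ to first order. With $H=\lceil\log^2K\rceil$, define

$$\hat y^{\rm mom}=s\sum_{h=1}^He^{-\kappa h}y_{T+1-h},\qquad R^2_{\rm mom}=s^2\sum_{h\ge1}e^{-2\kappa h}.$$

Lemma A.3 implies that $R^2(\hat y^{\rm mom})\sim R^2_{\rm mom}$.

Let $\pi_h=2\kappa h\,e^{-\kappa h}$ and $\Pi=\sum_{h\ge1}\pi_h^2$. The **critical window** is

$$T_*=\frac{K}{a^2w_1^4\,\Pi\,s^2}=\frac{K}{a^2w_1^4\,c(\kappa)\,R^2_{\rm mom}},\qquad c(\kappa)=\frac{4\kappa^2(1+e^{-2\kappa})}{(1-e^{-2\kappa})^2}.\tag{1}$$

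Here $c(\kappa)\to2$ as $\kappa\to0$. The quantity $(TR^2_{\rm mom})^{1/2}$ is the population $t$-statistic of momentum over $T$ periods.

## 4 Barriers Below the Critical Window

A statistic *strongly separates* two laws if the difference of its means, divided by the sum of its standard deviations, tends to infinity.

**Theorem 4.1 (Barrier for Polynomial Statistics).** *Let Assumptions 3.1–3.3 hold and let $T/T_*\to\theta^2\in(0,1)$. There are $c,C>0$ such that the following holds for large $K$. If $S$ is a polynomial of degree at most $cK$ in the entries of $\tilde X$, with coefficients that are arbitrary functions of $y$, and $S$ has finite variance under both laws, then*

$$|E_{\mathbb P}S-E_{\mathbb P_0}S|\le C\,(\operatorname{sd}_{\mathbb P}S+\operatorname{sd}_{\mathbb P_0}S).$$

Bounds of this form are the standard evidence that a testing problem needs nearly exponential time. They are not proofs against all efficient algorithms. With measurement error, the restriction to polynomials can be dropped. Define

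$$F(q)=\sum_{h\ge1}e^{-2\kappa h}\{\cosh(2\kappa hq)-1\}=\sum_{k\ge1}F_kq^{2k},\qquad\chi(a)=\sup_{k\ge1}k\,a^{2k-2}\frac{F_k}{F_1}.$$

Then $F_1=\Pi/2$. The coefficient $F_k$ sums the density $e^{-x}x^{2k}/(2k)!$ over the points $x=2\kappa h$. This density is unimodal with maximum at most $2e^{-2}$, so $|F_k-1/(2\kappa)|\le2e^{-2}$. Hence $\chi(a)$ is finite for every $a<1$ and equals one for all small $a$. For example, $\chi(a)=1$ if $a\le1/2$ and $\kappa\le1/2$.

**Theorem 4.2 (Barrier for All Methods).** *Let Assumptions 3.1–3.3 hold with $a<1$, and let $T/T_*\to\theta^2\in(0,1/\chi(a))$.*

*(a) No test of $\mathbb P_0$ against $\mathbb P$ has both error probabilities tending to zero.*

*(b) For every unit vector computed from the data, the projection on $\operatorname{span}(\omega_1,\dots,\omega_p)$ tends to zero in probability.*

*(c) Every forecast satisfies $R^2(\hat y)\le(1+o(1))R^2_{\rm mom}$.*

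Both proofs condition on returns and compare two candidate sets of frequencies. For a single feature and candidates with overlap $q$, the inner product of their likelihood ratios is about $\exp\{Ts^2F(aq)\}$. Such an overlap occurs with probability about $(1-q^2)^{K/2}$. The two effects balance near $q=0$ exactly when $T=T_*$.

For exact predictors, the information is present much earlier.

**Proposition 4.3 (Exhaustive Search).** *Let Assumptions 3.1–3.3 hold with $a=1$. If $T\ge CK\log K/s$ for a large constant $C$, a search over $e^{O(K\log K)}$ frequencies tests $\mathbb P_0$ against $\mathbb P$ with vanishing errors.*

## 5 Efficient Learning Above the Critical Window

Let $I=[t,t+h]$ range over intervals with integer endpoints in $[1,T]$ and length $1\le|I|=h\le H$. Define

$$y_I=y_ty_{t+h},\qquad\delta_I=\frac{\tilde x_{t+h}-\tilde x_t}{\sqrt{2(1-\rho^h)}},\qquad M=\frac{1}{\sqrt{KT\Pi}}\sum_I\pi_{|I|}\,y_I\,(I_K-\delta_I\delta_I^\top).$$

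**Theorem 5.1 (The Threshold Is Attained).** *Let Assumptions 3.1–3.3 hold and let $T/T_*\to\theta^2$ with $1<\theta<\infty$.*

*(a) In probability, $\lambda_{\max}(M)\to2$ under $\mathbb P_0$ and $\lambda_{\max}(M)\to\theta+1/\theta$ under $\mathbb P$.*

*(b) Under $\mathbb P$, the squared projection of the leading unit eigenvector on $\operatorname{span}(\omega_1,\dots,\omega_p)$ tends in probability to $1-\theta^{-2}$.*

*(c) A forecast computable in polynomial time satisfies*

$$\frac{R^2(\hat y)}{R^2_{\rm mom}}\to1+\tfrac12a^2w_1^4\,c(\kappa)\,(1-\theta^{-2})^2.$$

The proof writes $M$ as a rotation-invariant noise matrix plus a signal of rank $p$. The forecast in (c) discounts a past return when the predictors have since moved along the estimated direction. Combining Theorems 4.2(c) and 5.1(c) gives an exact boundary.

**Corollary 5.2 (When Momentum Is Optimal).** *Let Assumptions 3.1–3.3 hold with $\chi(a)=1$, and let $T/T_*$ have a finite positive limit. If the limit is below one, momentum is asymptotically optimal among all forecasts. If it exceeds one, a polynomial-time forecast improves on the $R^2$ of momentum by a constant factor.*

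With exact predictors the improvement can be much larger.

**Theorem 5.3 (Learning the Regression Function).** *Let Assumptions 3.1–3.3 hold with $a=1$. If $T/T_*\to\infty$, however slowly, and $T\ge K^2\log^5K$, a polynomial-time estimator satisfies*

$$B^{-2}\,E_{x\sim N(0,I_K)}\big(\hat f(x)-f^*(x)\big)^2\to0\quad\text{in probability.}$$

The second condition is automatic for $\alpha>1/2$. The test point is independent of the sample, so momentum plays no part in this guarantee. The estimator starts from the leading eigenvectors and repeatedly halves the frequency error, using longer lags as its accuracy improves.

## 6 Quantitative Calibration

The table evaluates (1) at the values $K=15$, $\gamma=2$ and $s=0.023$ from Fallahgoul (2025). It takes the most favorable case, $p=a=1$.

| Monthly $\rho$ | $\kappa$ | $T_*$ (years) | Momentum $t$-statistic at $T_*$ |
|---|---|---|---|
| 0.995 | 0.3 | 710 | 2.3 |
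| 0.990 | 0.6 | 1,430 | 2.0 |
| 0.980 | 1.2 | 3,120 | 1.4 |

His critical window for a given dictionary of 12,000 features is about 31 years. The figures here are illustrative, since they evaluate a large-$K$ formula at moderate $K$. They show the size of the second factor of $1/s$ that appears when the frequencies must also be found.

## 7 Conclusion

In this model the strength of momentum determines when the predictors become usable. Above the window (1), an eigenvector turns variation in momentum into knowledge of the signal. Below it, polynomial statistics of degree up to $cK$ cannot strongly separate the predictors from placebos. With enough measurement error, no method then beats momentum.

The analysis does not cover a growing number of active features, unequal persistence across predictors, or correlation between return and predictor shocks. Nor does it prove, for exact predictors, that every polynomial-time algorithm fails below $T_*$.

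## A Technical Proofs for Section 4

### A.1 Model Setup and Notation

A quantity is *negligible* if it is $O(K^{-n})$ for every $n$. The symbol $\mathsf L$ denotes a fixed power of $\log K$. It and the constants $c,C$ may change between occurrences. Except in Sections A.4 and B.2, $T\asymp K/s^2$.

Let $R=\gamma\sqrt K$, $\Omega=(\omega_1,\dots,\omega_p)$, $G=\Omega^\top\Omega$ and $U=\Omega G^{-1/2}$. Put

$$\eta=\sqrt s,\qquad\varphi_t=G^{1/2}U^\top x_t,\qquad g(\varphi)=\sqrt2\sum_iw_i\cos(\varphi_i+b_i),$$

so that $y_t=\eta g(\varphi_t)+\varepsilon_t$. By rotation invariance, $U$ is a uniform orthonormal frame independent of $(y,G,b)$.

**The good event.** Let $\mathcal E$ be the event that $\|G/R^2-I_p\|\le K^{-1/3}$, that $\max_t|y_t|\le\log K$, and that

$$\Big|\sum_ty_ty_{t+h}y_{t+l}y_{t+l+h'}-T\,\mathbf 1\{l=0,h=h'\}\Big|\le TK^{-\min(\alpha,1)/4}\tag{2}$$

for all $1\le h,h'\le H$ and $|l|\le H$. Sums run over dates inside the window.

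The complement of $\mathcal E$ has negligible probability. The first two conditions follow from Gaussian tail bounds. For (2), replacing $y$ by $\varepsilon$ costs at most $T\eta\mathsf L$. The resulting Gaussian polynomial has degree four, variance $O(T)$, and the stated mean up to $O(H)$. Hypercontractivity gives the tail bound. In particular, (2) also holds for $\varepsilon$ outside a negligible event.

**Increments.** Let $d_{IJ}$ be $R^2$ times the covariance of the increments of one predictor over $I$ and $J$. One-step increments have variance $2(1-\rho)$ and covariance $-(1-\rho)^2\rho^{n-1}$ at lag $n\ge1$. Hence

$$d_{IJ}=2\kappa|I\cap J|+O\big(H^2K^{-1}\rho^{\operatorname{dist}(I,J)}\big),\qquad\sum_J|d_{IJ}|\le\mathsf L,\qquad\sum_{J:|I\cap J|=0}d_{IJ}^2\le\frac{\mathsf L}K.\tag{3}$$

**Mixing.** Given the features, I use two standard facts.

- **(M1)** Functions of predictor segments $n$ dates apart have correlation at most $\rho^n$. So a stationary sum of $n$ terms, each depending on $O(K)$ consecutive dates, has variance at most $CKn$ times the second moment of one term.
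- **(M2)** Segments at least $KH$ dates apart are independent up to negligible total variation. This follows from Pinsker's inequality, since $x_t$ and $x_{t+n}$ have mutual information $-\frac K2\log(1-\rho^{2n})$, and likewise for $x'$.

**Likelihoods.** Fix $(y,G,b)$ and define

$$\ell(\varphi)=\exp\sum_{t=1}^T\Big\{\eta y_tg(\varphi_t)-\tfrac12\eta^2g(\varphi_t)^2\Big\}.$$

For a $p\times p$ contraction $Q$, let $\varphi,\varphi'$ be jointly Gaussian copies of the unconditioned phase process, with $E\varphi_t\varphi_{t'}'^\top=\rho^{|t-t'|}G^{1/2}QG^{1/2}$. Set

$$Z(Q)=E[\ell(\varphi)\ell(\varphi')],\qquad\Psi(Q)=Z(Q)/Z(0).$$

Given $(y,G,b,U)$, the density of $\tilde X$ relative to its marginal law is $L_U=E[\ell\mid\tilde X]/E\ell$. Given $(y,G,b)$ it is $L=E_UL_U$. In $L^2$ of the marginal law,

$$\langle L_U,L_{U'}\rangle=\Psi(aU^\top U').$$

The following estimate is the core of the argument. It is proved in Section A.5.

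**Lemma A.1 (Overlap Formula).** *Fix $q<1$. Uniformly on $\mathcal E$ and over real $Q$ with $\|Q\|\le q$,*

$$\log\Psi(Q)=Ts^2\sum_{i,j}w_i^2w_j^2F(Q_{ij})+o\big(1+K\|Q\|_F^2\big).$$

For independent uniform frames, $Q=U^\top U'$ has density proportional to $\det(I-Q^\top Q)^{(K-2p-1)/2}$ on the contractions (Eaton, 1989, Ch. 7). The integral of this expression over $\|Q\|_F\le K^{-1/2}$ is at least $cK^{-p^2/2}$. Also $\det(I-Q^\top Q)\le e^{-\|Q\|_F^2}$. Therefore, for fixed $\beta<1$,

$$E\big[(1+K\|Q\|_F^2)\det(I-Q^\top Q)^{-\beta K/2}\big]\le C.\tag{4}$$

### A.2 Proof of Theorem 4.1

Work on $\mathcal E$ and fix $\theta^2<\beta<\beta'<1$. By (1), $Ts^2a^2w_1^4F_1\sim\theta^2K/2$. Lemma A.1 thus gives a $\delta\in(0,1)$ such that

$$\Psi(aQ)\le2\exp(\beta K\|Q\|_F^2/2)\quad\text{whenever }\|Q\|_F\le\delta.\tag{5}$$

Expand $\ell/E\ell$ in Hermite polynomials of the whitened phase process, with normalized coefficient tensors $\Lambda_k$. Then $\Psi=\sum_k\Psi_k$, where

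$$\Psi_k(Q)=\langle\Lambda_k,(I_T\otimes Q)^{\otimes k}\Lambda_k\rangle.$$

The degree-$k$ part of $L$ has squared norm $E\Psi_k(aU^\top U')$.

Write $|Q|=(Q^\top Q)^{1/2}$. Then $\Psi_k(|Q|)\ge0$. The singular value decomposition and Cauchy–Schwarz give

$$2|\Psi_k(Q)|\le\Psi_k(|Q|)+\Psi_k(|Q^\top|).$$

The matrix $Q=U^\top U'$ has the same law as its transpose. So the projection of $L$ on degrees at most $D$ satisfies

$$\|L_{\le D}\|^2\le E\sum_{k\le D}\Psi_k(a|Q|).$$

On $\{\|Q\|_F\le\delta\}$ the sum is at most $\Psi(a|Q|)$. This event contributes $O(1)$, by (4) and (5).

On the complement, rescale $|Q|$ to Frobenius norm $\delta$. By homogeneity and (5), the sum is at most $2(\sqrt p/\delta)^De^{\beta K\delta^2/2}$. By (4), the complement has probability at most $Ce^{-\beta'K\delta^2/2}$. Hence $\|L_{\le D}\|\le C$ for $D\le cK$ with $c$ small.

Center $S$ so that $E_{\mathbb P_0}S=0$. Conditional Cauchy–Schwarz gives $|E_{\mathbb P}[S\mathbf 1_{\mathcal E}]|\le C\operatorname{sd}_{\mathbb P_0}S$. The theorem follows from

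$$\mathbb P(\mathcal E)\,|E_{\mathbb P}S|\le|E_{\mathbb P}[S\mathbf 1_{\mathcal E}]|+\operatorname{sd}_{\mathbb P}S.\qquad\blacksquare$$

### A.3 Proof of Theorem 4.2

Since $a<1$, Lemma A.1 applies to $aQ$ for every contraction $Q$. We have $\sum_{i,j}Q_{ij}^{2k}\le\sum_j((Q^\top Q)_{jj})^k\le\operatorname{tr}(Q^\top Q)^k$. Therefore

$$\sum_{i,j}F(aQ_{ij})\le a^2F_1\chi(a)\sum_{k\ge1}\frac{\operatorname{tr}(Q^\top Q)^k}{k}=-a^2F_1\chi(a)\log\det(I-Q^\top Q).$$

On $\mathcal E$ it follows that $\Psi(aQ)\le2\det(I-Q^\top Q)^{-\beta K/2}$ for some $\beta<1$. By (4),

$$\|L\|^2\le C,\qquad E\big[\Psi(aQ)\|Q\|_F^2\big]\le C/K.\tag{6}$$

**(a)** Every event $\mathcal A$ in the data satisfies $\mathbb P(\mathcal A)\le C\,\mathbb P_0(\mathcal A)^{1/2}+\mathbb P(\mathcal E^c)$.

**(b)** For a unit estimator $\hat v$, Cauchy–Schwarz and (6) give, on $\mathcal E$,

$$E\big[\|U^\top\hat v\|^2\mid y,G,b\big]=E_{\tilde X}\big\langle E_U[L_UUU^\top],\hat v\hat v^\top\big\rangle\le\big(E[\Psi(aQ)\|Q\|_F^2]\big)^{1/2}\to0.$$

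**(c)** Apply (6) to a window $T'=\lceil(1+\delta)T\rceil$, with $\delta>0$ so small that $(1+\delta)\theta^2\chi(a)<1$.

Given $(y,G,b)$, the relative entropy of $\tilde X$ from its marginal is at most $\log\|L\|^2\le C$ on $\mathcal E$. It is always at most $2\sup|\log\ell|\le C\sum_t(1+|y_t|)$. Since $\mathcal E^c$ is negligible, the conditional mutual information satisfies $I(\tilde X;y\mid G,b)\le C$.

Let $\mu_t=E[y_t\mid\tilde X,y_{<t},G,b]$ and $\mu_t^0=E[y_t\mid y_{<t},G,b]$. Given $(y_{<t},G,b)$, the variable $y_t$ is sub-Gaussian with variance proxy $1+2ps\le2$. A law at relative entropy $D$ from this one has a squared mean shift of at most $4D$. The chain rule for mutual information then gives

$$\sum_{t\le T'}E(\mu_t-\mu^0_t)^2\le C.$$

For each $t\in(T,T']$, the information behind $\mu_t$ contains a full window of length $T$. By stationarity, every forecast therefore satisfies

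$$R^2(\hat y)\le E\mu_t^2=E(\mu_t^0)^2+E(\mu_t-\mu_t^0)^2.$$

Average over these $t$ and use Lemma A.3 to get $R^2(\hat y)\le(1+o(1))R^2_{\rm mom}+C/T$. Finally, $1/T\asymp R^2_{\rm mom}/K$. $\blacksquare$

### A.4 Proof of Proposition 4.3

Use exactly $T=\lceil CK\log K/s\rceil$ observations. Let $\mathcal N$ be a $1$-net of $\{R/2\le\|\nu\|\le2R\}$ of size $e^{O(K\log K)}$. Put $S_\nu=\sum_ty_te^{-i\nu^\top x_t}$.

Under $\mathbb P_0$, condition on $y$. We have $|E[e^{-i\nu^\top x_{t+h}}\mid x_t]|\le e^{-c\min(h,K)}$. So $S_\nu$ has negligible mean, and its Doob martingale has increments at most $2\sum_{h\ge0}|y_{t+h}|e^{-c\min(h,K)}$. The squares of these bounds sum to $O(\|y\|^2)$. Azuma's inequality and a union bound give $\max_{\mathcal N}|S_\nu|\le C_1\sqrt{TK\log K}$ with probability tending to one. The constant $C_1$ does not depend on $C$.

Under $\mathbb P$, condition on features with $\|G/R^2-I_p\|\le K^{-1/3}$. Take $\nu\in\mathcal N$ within distance one of $\omega_1$. Then $|ES_\nu|\ge c\eta T$. By (M1), $\operatorname{Var}S_\nu=O(T+sKT)=o(sT^2)$. For $C$ large, $|S_\nu|$ exceeds the null bound with probability tending to one. $\blacksquare$

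### A.5 Supporting Lemmas

Hold $y$ fixed and treat $\eta$ as a variable. Write $\ell=\sum_j\eta^j\ell_j$, and let $\mathcal K_j(Q)$ be the coefficient of $\eta^j$ in $\log Z(Q)$. It is a polynomial in the moments $E[\ell_i(\varphi)\ell_k(\varphi')]$. Each moment is a finite combination of Gaussian characteristic functions, with total coefficient mass polynomial in $K$. In particular, $\mathcal K_j$ extends to an entire function of $Q$.

**Lemma A.2 (Uniform Expansion).** *Fix $q<1$ and $m\ge2$. On $\mathcal E$:*

*(a) $|\mathcal K_j(Q)|\le T\mathsf L$ for $j\le m$ and all complex $Q$ with $\|Q\|\le q$.*

*(b) For real $Q$ with $\|Q\|\le q$ and $\eta=\sqrt s$,*

$$\Big|\log Z(Q)-\sum_{j\le m}\eta^j\mathcal K_j(Q)\Big|\le T\eta^{m+1}\mathsf L.$$

The point is that these bounds contain no power of the mixing time, which has order $K$.

*Proof.* **Step 1: A backward recursion.** The pair $\psi_t=(\varphi_t,\varphi'_t)\in\mathbb R^{2p}$ follows $\psi_{t+1}=\rho\psi_t+\xi_{t+1}$. Its Gaussian innovation has a covariance $\Gamma$ that is affine in $Q$. For complex $\|Q\|\le q$ and real $\nu$,

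$$\|\Gamma\|\le C,\qquad\operatorname{Re}\,\nu^\top\Gamma\nu\ge c\|\nu\|^2.$$

For complex $Q$, define expectations of trigonometric sums by $Ee^{i\nu^\top\xi}=e^{-\nu^\top\Gamma\nu/2}$. The algebraic identities below then extend from real $Q$ by analyticity.

We may start the chain from $\psi_{t_0}=0$ at $t_0=-KH$. Covariances inside the window change negligibly, and hence so does each $\mathcal K_j$. For real $Q$, couple the two chains through their innovations. The exponents then differ by at most a negligible multiple of the stationary $\|\psi_{t_0}\|$, which is independent of later innovations. So $\log Z$ also changes negligibly. There are now at most $T\mathsf L$ dates.

Write $\log\{\ell(\varphi)\ell(\varphi')\}=\sum_tV_t(\psi_t)$, where $V_t=\eta V^{(1)}_t+\eta^2V^{(2)}_t$ and $V_t=0$ for $t\le0$. Put $V_t^{(j)}=0$ for $j>2$. Then $\log Z=f_{t_0}(0)$, where

$$f_{T+1}=0,\qquad f_t(\psi)=V_t(\psi)+\log Ee^{f_{t+1}(\rho\psi+\xi)}.\tag{7}$$

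Let $\mathsf Sf(\psi)=Ef(\rho\psi+\xi)$. The Taylor coefficients in $\eta$ obey

$$f^{(j)}_t=\mathsf Sf^{(j)}_{t+1}+N^{(j)}_t,\qquad N_t^{(j)}=V_t^{(j)}+\sum_{k\ge2}\frac1{k!}\sum_{j_1+\dots+j_k=j}\operatorname{cum}\big(f^{(j_1)}_{t+1},\dots,f^{(j_k)}_{t+1}\big).\tag{8}$$

Here all $j_i\ge1$. The functions are evaluated at $\rho\psi+\xi$, and the joint cumulants are taken over $\xi$.

**Step 2: Bounds on the coefficients.** All functions in (8) are finite sums $f=\sum c_\nu e_\nu$, with $e_\nu(\psi)=e^{i\nu^\top\psi}$ and $\|\nu\|\le j$. Define

$$\|f\|_1=\sum|c_\nu|,\qquad[f]=\sum|c_\nu|\,\|\nu\|.$$

The second quantity bounds the Lipschitz constant. Call $f$ *regular* if, apart from terms of negligible total mass, its frequencies lie within $\mathsf L/K$ of $\mathbb Z^{2p}$.

I claim that, uniformly in $t$, both $N_t^{(j)}$ and $f_t^{(j)}$ are regular, and

$$\|N^{(j)}_t\|_1\le\mathsf L,\qquad[f^{(j)}_t]\le\mathsf L.\tag{9}$$

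Assume this for all orders below $j$. The function $V_t^{(j)}$ has integer frequencies and mass at most $\mathsf L$. For $k\ge2$,

$$\operatorname{cum}(e_{\nu_1},\dots,e_{\nu_k})=e_{\rho(\nu_1+\dots+\nu_k)}\cdot\operatorname{cum}\big(e^{i\nu_1^\top\xi},\dots,e^{i\nu_k^\top\xi}\big).$$

The last factor is smooth in the frequencies and vanishes when any one of them is zero. On bounded sets it is therefore at most $C\prod_i\|\nu_i\|$ in modulus. This shows that $N_t^{(j)}$ is regular, with mass at most $\mathsf L$.

Next, $f^{(j)}_t=\sum_{n\ge0}\mathsf S^nN^{(j)}_{t+n}$. The function $\mathsf S^ne_\nu$ is $e_{\rho^n\nu}$ times a factor of modulus at most $\exp\{-c\|\nu\|^2\min(n,K)\}$. Split each $N^{(j)}_{t+n}$ into three parts.

- *Frequencies near zero.* They stay within $\mathsf L/K$ of zero. They contribute at most $\sum_n\rho^n\mathsf L/K\le\mathsf L$ to $[f_t^{(j)}]$.
- *Frequencies near a nonzero lattice point.* For $n\le H$ they move by $O(H/K)$, and they contribute at most $\mathsf L$ in total. The terms with $n>H$ have negligible total mass.
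- *All other frequencies.* Their mass is negligible, and remains so after summing over $n$.

This proves the claim. Since $\mathsf S$ does not increase $\|\cdot\|_1$, we get $|f_{t_0}^{(j)}(0)|\le\sum_t\|N_t^{(j)}\|_1\le T\mathsf L$. This is (a).

**Step 3: The remainder.** Let $Q$ be real and put $\bar f_t=\sum_{j\le m}\eta^jf_t^{(j)}$. By (9), for every $\psi$,

$$\log Ee^{\bar f_{t+1}(\rho\psi+\xi)}=\bar f_{t+1}(\rho\psi)+\log E\exp\sum_{j\le m}\eta^jD_j,\qquad|D_j|\le\mathsf L\|\xi\|.$$

The last logarithm is analytic in complex $\eta$ and bounded by one on a disc of radius $c/\mathsf L$. By (8) and Cauchy's estimate, $\bar f_t$ therefore satisfies (7) up to a uniform error $\eta^{m+1}\mathsf L$. The map $f_{t+1}\mapsto f_t$ in (7) does not increase supremum distances. So the errors add over dates, which proves (b). $\blacksquare$

*Proof of Lemma A.1.* Choose a fixed $m\ge4$ with $T\eta^{m+1}\le1/K$. By Lemma A.2,

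$$\log\Psi(Q)=\sum_{j\le m}\eta^j\{\mathcal K_j(Q)-\mathcal K_j(0)\}+o(1).\tag{10}$$

**Step 1: Terms that can be dropped.** For every linear form $Y$ in the path $\varphi$,

$$|E[e^{iY}\mid\varphi']|\le\exp\{-(1-q^2)\operatorname{Var}(Y)/2\}.\tag{11}$$

Write $\ell_j=\sum_nc_n\exp\{i\sum_tn_t^\top(\varphi_t+b)\}$, with $n_t\in\mathbb Z^p$ and $c_n=c_{-n}$. Call a term *charged* if $\sum_tn_t\ne0$.

Cut each link $(t,t+1)$ independently with probability $1-\rho$. Two dates then lie in the same piece with probability $\rho^{|t-t'|}$. For a charged term some piece has a nonzero integer sum, so

$$\sum_{t,t'}\rho^{|t-t'|}n_t^\top n_{t'}=E\sum_{\text{pieces}}\Big\|\sum_{t\in\text{piece}}n_t\Big\|^2\ge1.$$

The argument of a charged term thus has variance at least $\lambda_{\min}(G)\ge cK$. By (11), charged terms contribute negligibly to every moment $E[\ell_j(\varphi)\ell_k(\varphi')]$.

**Step 2: Orders five and higher.** The uncharged terms of $\ell_j$ form an even function of $\varphi$. Replacing $\varphi$ by $-\varphi$ replaces $Q$ by $-Q$. Hence $\mathcal K_j(Q)-\mathcal K_j(-Q)$ is negligible.

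For $Q\ne0$, apply the Schwarz lemma to the even part of $\tau\mapsto\mathcal K_j(\tau Q/\|Q\|)-\mathcal K_j(0)$ on $|\tau|\le q$. With Lemma A.2(a), this gives

$$|\mathcal K_j(Q)-\mathcal K_j(0)|\le T\mathsf L\|Q\|^2+\text{negligible}.$$

Since $T\eta^5\mathsf L=o(K)$, the orders $j\ge5$ in (10) fall within the stated error.

**Step 3: Orders up to four.** We have

$$Z(Q)-Z(0)=\sum_{j,k\ge1}\eta^{j+k}\operatorname{Cov}\big(\ell_j(\varphi),\ell_k(\varphi')\big).$$

Every term of $\ell_1$ is charged. Up to negligible errors, orders one to three in (10) therefore vanish, and order four equals $s^2\operatorname{Cov}(\ell_2(\varphi),\ell_2(\varphi'))$. Here

$$\ell_2=\sum_{t<t'}y_ty_{t'}g(\varphi_t)g(\varphi_{t'})+\tfrac12\sum_t(y_t^2-1)g(\varphi_t)^2.$$

Drop constants and charged terms. By (11), we may also drop pairs with $t'-t>H$. What remains is $\sum_iw_i^2\sum_Iy_I\cos(\Delta_I\varphi_i)$, where $\Delta_I$ denotes the increment over $I$.

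For centered Gaussians $Y,Y'$ with variances $v,v'$ and covariance $u$,

$$\operatorname{Cov}(\cos Y,\cos Y')=e^{-(v+v')/2}(\cosh u-1),\qquad|u|\le(v+v')/2.$$

For $Y=\Delta_I\varphi_i$ and $Y'=\Delta_J\varphi'_j$ we have $v=2\kappa|I|+O(\mathsf LK^{-1/3})$, likewise for $v'$, and

$$u=d_{IJ}\{Q_{ij}+O(K^{-1/3}\|Q\|)\}.$$

By (3), pairs with $|I\cap J|=0$ contribute at most $T\mathsf L\|Q\|^2/K$. There are at most $T\mathsf L$ other pairs. The mean value theorem now shows that, up to an error $T\mathsf LK^{-1/3}\|Q\|^2$, the covariance is

$$\sum_{i,j}w_i^2w_j^2\sum_{I,J}y_Iy_J\,e^{-\kappa(|I|+|J|)}\{\cosh(2\kappa|I\cap J|Q_{ij})-1\}.$$

Group the overlapping pairs by their lengths and relative position. There are $O(H^3)$ groups, each with coefficient at most $\mathsf LQ_{ij}^2$. By (2), up to $o(TQ_{ij}^2)$ only the groups with $I=J$ remain. They sum to $TF(Q_{ij})+o(TQ_{ij}^2)$. Multiplying by $s^2$ and using $Ts^2=O(K)$ completes the proof. $\blacksquare$

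**Lemma A.3 (Forecasting from Returns Alone).** *Uniformly over $H<t\le T$,*

$$E[y_t\mid y_{<t},G,b]=s\sum_{h\le H}e^{-\kappa h}y_{t-h}+o_{L^2}(s).$$

*Both sides have second moment $(1+o(1))R^2_{\rm mom}$.*

*Proof.* We may work on $\mathcal E$. Let $t_1=t-H-1$. By Bayes' rule, the conditional mean is $\eta\,\bar E[g(\varphi_t)\ell_{\rm rec}]/\bar E[\ell_{\rm rec}]$. Here $\bar E$ averages over $\varphi$ given $(y_{\le t_1},G,b)$, and $\ell_{\rm rec}$ is the likelihood factor of the $H$ dates before $t$. Uniformly in $\varphi$,

$$\ell_{\rm rec}=1+\eta\sum_{h\le H}y_{t-h}\,g(\varphi_{t-h})+O(s\mathsf L).$$

Given $\varphi_{t_1}$, each cosine in $g(\varphi_t)$ has an argument of variance at least $cH$, so its conditional mean is negligible. The same holds for the cosines in $g(\varphi_t)g(\varphi_{t-h})$, except for $w_i^2\cos(\varphi_{t,i}-\varphi_{t-h,i})$. That argument has conditional variance $2\kappa h+O(\mathsf LK^{-1/3})$ and conditional mean $O(H\|\varphi_{t_1}\|/K)$.

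The error in the lemma is therefore at most

$$s\mathsf L\big(\eta+K^{-1/3}+K^{-1}\bar E\|\varphi_{t_1}\|\big).$$

This is $o_{L^2}(s)$ because $E\|\varphi_{t_1}\|^2=O(K)$. The second-moment claim follows from $y_t=\varepsilon_t+O(\eta)$. $\blacksquare$

## B Technical Proofs for Section 5

Condition on features with $\|G/R^2-I_p\|\le K^{-1/3}$, and write $g_t=g(\varphi_t)$. The midpoint of $x_t$ and $x_{t+h}$ is independent of $\Delta=x_{t+h}-x_t$ and has covariance at least $I_K/2$. Averaging over it gives, uniformly in $h$ and $\Delta$,

$$E[g_tg_{t+h}\mid\Delta]=\sum_iw_i^2\cos(\omega_i^\top\Delta)+\text{negligible}.\tag{12}$$

Let $W=U\operatorname{diag}(w_i^2)U^\top$. For $I=[t,t+h]$, Gaussian integration by parts in (12) yields, in operator norm,

$$E\big[g_tg_{t+h}(I_K-\delta_I\delta_I^\top)\big]=a\pi_hW+O(\mathsf LK^{-1/3}).\tag{13}$$

### B.1 Proof of Theorem 5.1

**Step 1: The noise matrix.** Whiten the observed predictors in time to obtain a standard Gaussian $T\times K$ matrix $\Xi$. Then $\delta_I=\Xi^\top e_I$ for unit vectors $e_I$ with $e_I^\top e_J=d_{IJ}/\sqrt{d_{II}d_{JJ}}$. Thus

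$$M=\frac{\Xi^\top A\Xi-(\operatorname{tr}A)I_K}{\sqrt{KT\Pi}},\qquad A=-\sum_I\pi_{|I|}y_Ie_Ie_I^\top.$$

Let $A_0$ be $A$ with $\varepsilon$ in place of $y$, and let $A_1=A-A_0$. Split $M=M_0+M_1$ accordingly. By (3), $\|\sum_Ie_Ie_I^\top\|\le\mathsf L$. With probability tending to one, (2) and (3) then give

$$\|A_0\|\le\mathsf L,\qquad\|A_0\|_F^2\sim T\Pi,\qquad\|A_1\|\le\eta\mathsf L,\qquad\|A_1\|_F\le\sqrt T\,\eta\mathsf L.$$

The matrix $A_0$ is independent of $\Xi$, so $M_0$ is orthogonally invariant. By Lemma B.1, it has a semicircle limit and its extreme eigenvalues tend to $\pm2$. Under $\mathbb P_0$ the same argument applies to $A$ itself. This proves the first half of (a).

**Step 2: The signal matrix.** Complete $U$ to an orthogonal matrix $(U,U_\perp)$. Under $\mathbb P$, the matrix $\Xi U_\perp$ is independent of $(A_1,\Xi U)$. Lemma B.1(a) gives $\|U_\perp^\top M_1U_\perp\|\to0$.

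The off-diagonal block is conditionally Gaussian. Its norm is $O_P(\|A_1\Xi U\|_F/\sqrt T)=O_P(\eta\mathsf L)$.

In the $p\times p$ block, expand

$$y_I-\varepsilon_I=\eta(\varepsilon_tg_{t+h}+g_t\varepsilon_{t+h})+s\,g_tg_{t+h}.$$

The terms linear in $\varepsilon$ contribute mean zero and variance at most $s\mathsf L/K$. By (M1), the last term contributes variance at most $s^2\mathsf L$. Its mean is given by (13). Altogether, in operator norm,

$$M=M_0+(\theta/w_1^2)\,W+o_P(1).\tag{14}$$

**Step 3: The leading eigenpair.** I use the following case of Theorem 2.1 of Benaych-Georges and Nadakuditi (2011). Let an orthogonally invariant matrix have a semicircle limit and extreme eigenvalues tending to $\pm2$. Add an independent symmetric matrix of fixed rank whose nonzero eigenvalues are fixed, the largest being $\vartheta>1$. Then the top eigenvalue tends to $\vartheta+1/\vartheta$. The version in probability follows by passing to subsequences. With (14), this completes (a).

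Let $\hat v$ be the leading unit eigenvector. For small $|\tau|$, the same result gives

$$\lambda_{\max}(M+\tau UU^\top)\to\theta+\tau+(\theta+\tau)^{-1}.$$

The left side is convex in $\tau$ and has subgradient $\|U^\top\hat v\|^2$ at zero. So this subgradient tends to $1-\theta^{-2}$, which proves (b). Perturbing by $\tau W$ instead gives

$$\hat v^\top W\hat v\to\lambda:=w_1^2(1-\theta^{-2}).$$

**Step 4: The forecast.** Compute $\hat v$ from the first $T-2KH\sim T$ observations. By (M2), we may treat it as independent of the last $H+1$ dates. The resulting error is negligible, since all variables involved have polynomially bounded moments. Put

$$Y=\sum_{h\le H}\pi_h\,y_{T+1-h}\big\{1-(\hat v^\top\delta_{[T+1-h,T+1]})^2\big\},\qquad\hat y=\hat y^{\rm mom}+\tfrac12sa\lambda Y.$$

By (13), $E[Yy_{T+1}]=sa\lambda\Pi+o(s)$. Replacing $y$ by $\varepsilon$ gives $EY^2\to2\Pi$ and $E[Y\hat y^{\rm mom}]=o(s)$. Hence

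$$R^2(\hat y)=R^2_{\rm mom}+\tfrac12s^2a^2\lambda^2\Pi+o(s^2).$$

Since $s^2\Pi=c(\kappa)R^2_{\rm mom}$, this is (c). $\blacksquare$

### B.2 Proof of Theorem 5.3

The estimator uses $O(\log K)$ segments separated by gaps of length $KH$. By (M2), we may treat them as independent. Fix a small constant $\delta>0$.

**Step 1: Starting values.** Form $M$ from $\lceil\theta^2T_*\rceil$ observations, where $\theta$ is a large constant. By (14) and the Davis–Kahan theorem, with probability tending to one each $\omega_i$ lies within $\delta R/2$ of the leading $p$-dimensional eigenspace. Take a $\delta R/2$-net of the ball of radius $2R$ in that space. It has bounded size and contains a point within $\delta R$ of each $\omega_i$.

**Step 2: Halving the error.** Suppose $\|\nu-\omega_i\|\le r$, where $1/\log K\le r\le\delta R$. Set

$$\bar r=\max(r,1),\qquad h=\Big\lceil\frac1{100(1-\rho)\bar r^2}\Big\rceil.$$

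For small $\delta$ and $h\le l<2h$, we have $1/200\le\bar r^2(1-\rho^l)\le1/25$. On a new segment, with $\Delta_{t,l}=x_{t+l}-x_t$, compute

$$\hat d=-\frac1{sw_i^2nh}\sum_{t=1}^n\sum_{l=h}^{2h-1}y_ty_{t+l}\,\frac{\sin(\nu^\top\Delta_{t,l})\,\Delta_{t,l}}{1-\rho^l}.$$

By (12), up to a negligible error,

$$E\hat d=\frac1h\sum_l\sum_{j,\pm}\frac{w_j^2}{w_i^2}(\pm\omega_j-\nu)\exp\{-(1-\rho^l)\|\pm\omega_j-\nu\|^2\}.$$

The term with $+\omega_i$ is within $r/25$ of $\omega_i-\nu$. Every other difference has norm between $R$ and $3R$. Those terms total at most $CR\exp\{-R^2/(200\bar r^2)\}$, which is at most $r/10$ for small $\delta$ and large $K$. Hence $\|\nu+E\hat d-\omega_i\|\le r/4$.

The vector multiplying $y_ty_{t+l}$ has second moment at most $400K\bar r^2$. Expand $y_ty_{t+l}$ into three kinds of terms. Products of two noises are orthogonal. Terms with one noise are orthogonal after grouping by the date of that noise. Terms with no noise are covered by (M1). This gives

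$$E\|\hat d-E\hat d\|^2\le\frac{CK\bar r^2}{n}\Big(\frac1{s^2h}+\frac1s+K\Big).\tag{15}$$

Unless this fluctuation exceeds $r/4$, the update $\nu+\hat d$ lies within $r/2$ of $\omega_i$.

**Step 3: Iteration.** Run Step 2 from every net point and for every $i$. At stage $k\ge0$ use $r_k=2^{-k}\delta R$ and $n_k=\lceil cT(2^{-k}+1/\log K)\rceil$. Stop once $r_k<1/\log K$. There are $O(\log K)$ stages, and for small $c$ they use at most $T/2$ dates.

We have $h\ge4^k$ when $r_k\ge1$, and $h\asymp K$ otherwise. By (15) and Chebyshev's inequality, a run from a good starting value fails with probability at most

$$\frac{CK}{s^2T}+\frac{CK\log^4K}{T}\Big(\frac1{s^2K}+\frac1s+K\Big)\to0.$$

The result is a list of bounded size that contains a vector within $1/\log K$ of each $\omega_i$.

**Step 4: Regression.** On a final segment of length $\lfloor T/4\rfloor$, regress returns on $\cos(\nu^\top x)$ and $\sin(\nu^\top x)$ for all listed $\nu$. Restrict the coefficients to $[-\sqrt2B,\sqrt2B]$. Since

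$$E\{\cos(\omega^\top x+b)-\cos(\nu^\top x+b)\}^2\le\|\omega-\nu\|^2,$$

this class contains a function with squared error $o(B^2)$.

By (M1), the sample Gram matrix has error $O_P(\sqrt{K/T})$. The sample cross-moments with returns have error $B\cdot O_P(\sqrt{K/T}+1/\sqrt{sT})$. So the empirical and population criteria agree uniformly, up to an additive constant and an error $o_P(B^2)$. The least-squares fit therefore has squared error $o_P(B^2)$. $\blacksquare$

### B.3 Supporting Lemma

**Lemma B.1 (Weighted Gaussian Gram Matrices).** *Let $A$ be a deterministic symmetric $T\times T$ matrix and $\Xi$ a standard Gaussian $T\times K$ matrix. Put $N=\Xi^\top A\Xi-(\operatorname{tr}A)I_K$.*

*(a) With probability tending to one, uniformly in $A$ and $T$,*

$$\|N\|\le(2+o(1))\sqrt K\,\|A\|_F+CK\|A\|.$$

*(b) If $K\|A\|_F^2\to1$ and $K\|A\|\to0$, then in probability the spectral distribution of $N$ tends to the semicircle law on $[-2,2]$, and its extreme eigenvalues tend to $\pm2$.*

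*Proof.* (a) Let $\xi_0\in\mathbb R$, $\xi\in\mathbb R^T$ and $\xi'\in\mathbb R^K$ be independent standard Gaussians. Let $\mathcal S\subset\mathbb R^T$ be compact, and let $u,v$ range over unit vectors. By Gordon's (1985) min-max comparison,

$$\min_{v,\,z\in\mathcal S}\max_u\{u^\top\Xi v+\xi_0-u^\top z\}\quad\text{stochastically dominates}\quad\min_{v,\,z\in\mathcal S}\max_u\{u^\top\xi+v^\top\xi'-u^\top z\}.$$

The right side equals $\operatorname{dist}(\xi,\mathcal S)-\|\xi'\|$. Since $\xi_0\le0$ with probability one half,

$$P(\Xi v\in\mathcal S\text{ for some unit }v)\le2P\big(\operatorname{dist}(\xi,\mathcal S)\le\|\xi'\|\big).$$

This extends to closed sets by exhaustion. Taking $\mathcal S=\{z:z^\top Az\ge\operatorname{tr}A+\tau\}$ gives

$$P(\lambda_{\max}(N)\ge\tau)\le2P\big(\xi^\top A\xi-\operatorname{tr}A+2\|A\xi\|\,\|\xi'\|+\|A\|\,\|\xi'\|^2\ge\tau\big).$$

With probability tending to one,

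$$\xi^\top A\xi-\operatorname{tr}A\le K^{1/4}\|A\|_F,\qquad\|A\xi\|\le\|A\|_F+\sqrt K\|A\|,\qquad\|\xi'\|\le\sqrt K+K^{1/4}.$$

This bounds $\lambda_{\max}(N)$. Apply the same argument to $-A$.

(b) Fix $z$ in the upper half-plane and let $m=K^{-1}\operatorname{tr}(N-z)^{-1}$. Remove the first column of $\Xi$, leaving $\Xi'$. Given $\Xi'$, the off-diagonal part of the first column of $N$ is Gaussian with covariance $\Xi'^\top A^2\Xi'$. By (a) applied to $A^2$, this covariance is $K^{-1}(I+o_P(1))$ in operator norm. Also $N_{11}\to0$.

The Schur complement formula and eigenvalue interlacing now give

$$(N-z)^{-1}_{11}=-\frac1{z+m}+o_P(1).$$

Both sides are bounded, so the error vanishes in $L^1$. Averaging over coordinates gives $m=-1/(z+m)+o_P(1)$, which characterizes the semicircle law. Together with (a), this also locates the extreme eigenvalues. $\blacksquare$
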